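# On the Length of Sequences Avoiding Position Specific Score Matrices

Claude

*Autonomous unpublished manuscript*

A PSSM (Position-Specific Score Matrix) with a threshold classifies a sequence as negative if no window reaches the threshold. We call the PSSM *unavoidable* if only finitely many sequences are negative. We ask how long a negative sequence of an unavoidable PSSM of length $L$ can be. For real scores and every fixed alphabet of at least two letters, we prove that the maximum lies between $\exp(\Omega(\sqrt L))$ and $\exp(O(\sqrt L\log L))$. For two letters, the upper bound improves to $\exp(O(\sqrt{L\log L}))$. For a mixture of two PSSMs the maximum is $\exp(\Theta(L))$. Deciding unavoidability takes one pass over a single PSSM, but is PSPACE-complete for a mixture of two.

## 1 Introduction

PSSMs are a standard description of motifs in biological sequences. Akutsu, Bannai, Miyano and Ott [1] studied the complexity of deriving a PSSM, or a mixture of PSSMs, from positive and negative examples. In their model, one high-scoring window makes a sequence positive. A PSSM may therefore fit all the examples and still accept *every* sufficiently long sequence. A long enough negative example excludes this, which leads to the following question: *how long can a sequence avoid a PSSM that cannot be avoided forever?*

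If the accepted windows may form an arbitrary set of strings of length $L$ over $q$ letters, the answer is $q^{L-1}+L-2$ (Evdokimov [7]; see [4, Theorem 2.3]). We know of no better bound in the literature for PSSMs. On the other hand, Mykkeltveit's unavoidable set [12], which is built from one particular complex-valued linear score, can be avoided only for $O(L^3)$ steps [13].

We prove that, for real scores and fixed $q\ge2$, the answer for PSSMs is $\exp(L^{1/2+o(1)})$, and so is neither polynomial nor exponential. Equivalently, this is the longest time for which the score of a sliding window can strictly increase. The lower bound uses sigma-delta quantization. The upper bound shows that a very slowly increasing score forces exact linear recurrences on the sequence, and uses them to eliminate the letters one at a time. The two exponents differ by a factor $O(\log L)$, or $O(\sqrt{\log L})$ when $q=2$.

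We then turn to *mixtures of PSSMs*. In [1], a second matrix turns derivation from aligned examples from a polynomial-time problem into an NP-hard one. Here a second matrix raises the maximum length to $\exp(\Theta(L))$ and makes unavoidability PSPACE-complete.

## 2 Avoiding a PSSM

Fix an alphabet $\Sigma$ of size $q\ge2$. Implied constants may depend on $q$. For a string $S$, let $S[i]$ be its $i$-th letter and let $S_{i,j}=S[i]\cdots S[j]$. A PSSM $f$ of length $L$ has a real entry $f_i(a)$ for each column $1\le i\le L$ and each $a\in\Sigma$. The *score sequence* of $f$ on $S$ is
$$f[t]=f(S_{t,t+L-1})=\sum_{i=1}^L f_i(S[t+i-1])\qquad(1\le t\le |S|-L+1).$$

**Definition 1** (Unavoidable mixture)
A *mixture* consists of $N$ PSSMs of length $L\ge2$ and a threshold $\Theta$. A string is *negative* if all its scores under all $N$ PSSMs are less than $\Theta$. The mixture is *unavoidable* if only finitely many strings are negative.

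**Problem 1** (Longest negative sequence)
Determine $\lambda_N(L)$, the maximum length of a negative string over all unavoidable mixtures of $N$ PSSMs of length $L$.

If a negative string repeats a substring of length $L-1$, the part between the two occurrences can be repeated indefinitely. Hence
$$\lambda_N(L)\le q^{L-1}+L-2. \tag{1}$$
Appending zero columns only deletes terms from the end of a score sequence, and we do this freely. In particular, $\lambda_N(L)$ is nondecreasing in $L$. In this section $N=1$.

We write the row of a letter $a$ in a PSSM $u$ as the polynomial $u^{(a)}(z)=\sum_i u_i(a)z^{i-1}$. A polynomial $b=\sum_j b_jz^j$ acts on a sequence $y$ by $(by)_t=\sum_j b_jy_{t+j}$. Multiplying every row of $u$ by $b$ gives a PSSM $bu$, longer by $\deg b$, with
$$(bu)[t]=\sum_j b_j\,u[t+j].$$
For a polynomial or a PSSM, $\|\cdot\|$ is the sum of the absolute values of the coefficients. Thus $|u[t]|\le\|u\|$.

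**Proposition 1.**
(i) A PSSM $f$ with threshold $\Theta$ is unavoidable if and only if $f(a^L)\ge\Theta$ for all $a\in\Sigma$.
(ii) A string is negative for some unavoidable PSSM of length $L$ if and only if some PSSM of length $L-1$ has a strictly increasing score sequence on it.

(Proof) Subtracting $\Theta$ from the first column, we may assume $\Theta=0$. If $f(a^L)<0$, every power of $a$ is negative.

Suppose that $f(a^L)\ge0$ for all $a$. Since $f^{(a)}(1)=f(a^L)$, there is a PSSM $p$ of length $L-1$ with $f^{(a)}(z)=f(a^L)-(z-1)p^{(a)}(z)$ for all $a$. On any string,
$$p[t+1]-p[t]\ge -f[t].$$
So $p$ strictly increases on every negative string. As $p$ takes finitely many values, $f$ is unavoidable.

Conversely, given $p$, the PSSM $-(z-1)p$ with threshold $0$ is unavoidable by (i). Its negative strings are those on which $p$ strictly increases. □

The next estimate is used in both bounds.

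**Lemma 1.** If $\deg G\le n$ and $(z-1)^k$ divides $G$, then $\|G/(z-1)^k\|\le\binom nk\|G\|$.

(Proof) The quotient of $z^j$ on division by $z-1$ is $1+z+\dots+z^{j-1}$. By induction on $k$, its quotient on division by $(z-1)^k$ has nonnegative coefficients with sum $\binom jk$. Taking the quotient is a linear operation. □

**Theorem 1.** $\lambda_1(L)\ge 2^{\sqrt{L/132}-4}$.

(Proof) We encode a slowly rising ramp in two letters, called $+1$ and $-1$, and read it back with a PSSM. The encoder is Güntürk's one-bit quantizer [8] (see also [5]). We include its analysis for completeness.

Let $r=\lfloor\sqrt{L/132}\rfloor$. The claim is trivial for $r<3$, so let $r\ge3$ and $n=2^{r-3}$. For $0\le j<r$ put
$$n_j=1+12j^2,\qquad d_j=\prod_{i\ne j}\frac{n_i}{n_i-n_j},\qquad G(z)=1-\sum_{j=0}^{r-1}d_jz^{n_j}.$$
By Lagrange interpolation, $\sum_j d_jR(n_j)=R(0)$ for every polynomial $R$ of degree less than $r$. Hence $G=(z-1)^rg$ for a polynomial $g$.

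We have $d_0=\prod_{i=1}^{r-1}(1+1/(12i^2))\le e^{\pi^2/72}$ and $\prod_i n_i=12^{r-1}((r-1)!)^2d_0$. For $j\ge1$,
$$\prod_{i\ne j}|i^2-j^2|=\tfrac12(r-1-j)!\,(r-1+j)!\ge\tfrac12((r-1)!)^2,$$
so $|d_j|\le 2d_0/n_j\le d_0/(6j^2)$. Therefore $\sum_j|d_j|\le e^{\pi^2/72}(1+\pi^2/36)<3/2$. Lemma 1 now gives
$$\|g\|\le\tfrac52\binom{12r^2}{r}\le\tfrac52(33r)^r .$$

Let $y_t=t/n-1/2$, and let $v_t=0$ for $t>n$. For $t=n,n-1,\dots,1$ define
$$s_t=y_t+\sum_j d_jv_{t+n_j},\qquad x_t=\begin{cases}+1&\text{if }s_t\ge0,\\-1&\text{otherwise,}\end{cases}\qquad v_t=s_t-x_t .$$
By induction, $|s_t|\le2$ and $|v_t|\le1$. Moreover, $x_t=y_t-(Gv)_t$ for $1\le t\le n$.

Let $m=132r$ and $B(z)=(1+z+\dots+z^{m-1})^r$. Then $\deg B\le L-2$. Let $p$ be the PSSM of length $L-1$ with rows $\pm B$ for the letters $\pm1$, and zero rows otherwise. On the string $x_1\cdots x_n$ we have $p[t]=(Bx)_t$, and so
$$p[t+1]-p[t]=\frac{m^r}{n}-\bigl((z-1)(z^m-1)^rg\,v\bigr)_t .$$
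The first term equals $8(66r)^r$. The second has absolute value at most $2^{r+1}\|g\|\le5(66r)^r$. Thus $p$ strictly increases, and $\lambda_1(L)\ge n$ by Proposition 1. □

We need three more lemmas for the upper bound. Let $\operatorname{osc}_W(u)$ be the largest score of $u$ on a string $W$ minus the smallest. We say that $u$ is *constant on* $W$ if $\operatorname{osc}_W(u)=0$.

**Lemma 2.** Let $K,E$ be positive integers and let $M=(2K+2)E$. Let $p$ be an integer PSSM of length $\ell$ that strictly increases on $W$, with $\operatorname{osc}_W(p)<2^E$ and $\lfloor |W|/M\rfloor>\ell$. Then $W$ has substrings $U,V$ of length $\lfloor |W|/M\rfloor$ such that
$$\gamma>K\max\{\operatorname{osc}_U(p),\operatorname{osc}_V(p)\},$$
where $\gamma$ is the smallest score on $V$ minus the largest score on $U$.

(Proof) Take $M$ disjoint blocks of this length. Each has oscillation in $[1,2^E)$. Hence there is an $\omega$ such that $2K+2$ of the blocks have oscillation in $[\omega,2\omega)$. Let $U$ be the first of these and $V$ the last. The blocks between them give $\gamma\ge2K\omega$. □

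For $F\subseteq\Sigma$, an *$F$-matrix* is a PSSM whose rows outside $F$ are zero. An *$F$-relation* on $W$ is a nonzero $F$-matrix that is constant on $W$. In the next two lemmas, $F\neq\emptyset$, $D\ge2$, and $C$ is a sufficiently large constant depending only on $q$. We use two standard facts [2, Sections 1.6 and 2.9].

- *Mahler measure.* For a nonzero polynomial $w$, let $\mu(w)$ be the absolute value of its leading coefficient times $\prod\max(1,|\alpha|)$ over its roots $\alpha$. Then $\mu$ is multiplicative, and $2^{-\deg w}\|w\|\le\mu(w)\le\|w\|_2$, where $\|\cdot\|_2$ is the Euclidean norm.
- *Siegel's lemma.* A homogeneous linear system of rank $r<d$ in $d$ unknowns, with coefficients in $\{0,\pm1\}$, has a nonzero integer solution whose entries have absolute value at most $d^{r/(d-r)}$.

**Lemma 3.** Suppose that $|W|>3D$ and $W$ has no $F$-relation of length $3D$. Then every $F$-matrix $u$ of length $D$ satisfies
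$$\|u\|\le\exp\bigl(C\sqrt{D\log D}\bigr)\operatorname{osc}_W(u).$$

(Proof) We may assume $u\ne0$. The $F$-matrices of length $3D$ form a space of dimension $d=3D|F|$. On this space, the map $v\mapsto(v[t+1]-v[t])_t$ is injective and has coefficients in $\{0,\pm1\}$. Choose $d$ of its coordinates that form a nonsingular matrix $A$. Then $|\det A|\ge1$, and every singular value of $A$ is at most $d$. Hence $A$ multiplies volumes of every dimension by at least $d^{-d}$.

Let $m=\lceil\sqrt{D\log D}\rceil\le D$ and $h=\lceil D/m\rceil$. For $0\le j<m$, regard $v_j=z^{jh}u$ as an $F$-matrix of length $3D$. Every coordinate of $Av_j$ is a difference of two scores of $u$, so $\|Av_j\|_2\le\sqrt d\operatorname{osc}_W(u)$.

The distance from $v_j$ to the span of $v_0,\dots,v_{j-1}$ equals $\|b(z^h)u\|_2$ for some monic polynomial $b$. Choose an entry of $u$ of absolute value at least $\|u\|/d$. The entries in the same row whose columns are congruent to its column modulo $h$ are the coefficients of a polynomial $w$ of degree less than $m$. The corresponding entries of $b(z^h)u$ are the coefficients of $bw$. The distance is therefore at least
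$$\|bw\|_2\ge\mu(bw)\ge\mu(w)\ge2^{-m}\|u\|/d .$$

Comparing the volumes spanned by the $v_j$ and by the $Av_j$, we obtain
$$d^{-d}\bigl(2^{-m}\|u\|/d\bigr)^m\le\bigl(\sqrt d\operatorname{osc}_W(u)\bigr)^m .$$
Thus $\|u\|\le2^md^{\,d/m+3/2}\operatorname{osc}_W(u)$, which is the required bound. □

**Lemma 4.** Let $H\ge\exp(C\sqrt D\log D)$ and $|W|\ge H^2$. If $W$ has an $F$-relation of length $3D$, then it has an integer $F$-relation $\rho$ of length at most $4D$ such that $\|\rho\|\le H$ and $\rho^{(a)}(1)\ne0$ for some $a\in F$.

(Proof) Let $\sigma$ be an $F$-relation of minimum length $n\le3D$. Put $s=\lceil\sqrt D\rceil$ and $Q=4qD$. Then $\sigma,z\sigma,\dots,z^s\sigma$ are linearly independent $F$-relations of length $n+s\le4D$. By Siegel's lemma, there is an integer $F$-relation $v$ of length $n+s$ with entries of absolute value at most $Q^{Q/s}$.

Let $k$ be the largest integer in $\{0,\dots,s+1\}$ such that $(z-1)^k$ divides every row of $v$. Then $\rho=v/(z-1)^k$ is a nonzero integer $F$-matrix of length $n+s-k$. By Lemma 1,
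$$\|\rho\|\le Q^{s+2+Q/s}\le H.$$

The $k$-th difference of the score sequence of $\rho$ is the score sequence of $v$, which is constant. So $\rho[t]$ is a polynomial in $t$ of degree at most $s+1$, and its values on $W$ are integers in $[-H,H]$. If it were not constant, it would take each value at most $s+1$ times. This would give $|W|-4D\le(s+1)(2H+1)$, contradicting $|W|\ge H^2$ for large $C$.

Hence $\rho$ is an $F$-relation. Minimality of $n$ gives $k\le s$. By the choice of $k$, some row of $\rho$ does not vanish at $1$. □

**Theorem 2.** For every fixed alphabet, $\lambda_1(L)\le\exp(O(\sqrt L\log L))$.

(Proof) We remove the letters from an increasing score one at a time. Let $\ell=L-1\ge2$, and let $p$ be a PSSM of length $\ell$ that strictly increases on $S$.

First we make $p$ integral. The inequalities $p[t+1]-p[t]\ge1$ form a feasible system in $q\ell$ unknowns with coefficients in $\{0,\pm1\}$. Applying Cramer's rule to a minimal face and clearing the denominator gives an integer solution with entries of absolute value at most $(q\ell)!$. So we may assume that $p$ is integral and $\operatorname{osc}_S(p)<2^E$ for an integer $E=O(L\log L)$.

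Put
$$D_i=5^i\ell,\qquad H=\bigl\lceil\exp(C\sqrt{D_q}\log D_q)\bigr\rceil,\qquad K=4H^{q+1},\qquad M=(2K+2)E .$$
It suffices to prove $|S|<H^2M^{q+1}$. Suppose otherwise. For $i=0,\dots,q$ we construct

- a substring $W$ of $S$ with $|W|\ge H^2M^{q+1-i}$,
- a polynomial $b\in\mathbb Z[z]$ with $\deg b\le D_i-\ell$, $\|b\|\le H^i$ and $b(1)\ne0$,
- a set $F$ of $q-i$ letters and an $F$-matrix $u$ of length $D_i$,

such that $bp-u$ is constant on $W$. For $i=0$ take $W=S$, $b=1$, $F=\Sigma$ and $u=p$.

Suppose that stage $i\le q$ is given. Lemma 2, applied to $p$ on $W$, gives $U,V$ and $\gamma>0$, with $|U|=|V|\ge H^2M^{q-i}>5D_q$. Let $t$ and $t'$ be the starting positions of $U$ and $V$. Then
$$\bigl|(bp)[t]-b(1)p[t]\bigr|\le\|b\|\operatorname{osc}_U(p)<\frac{\gamma}{4H},$$
and likewise at $t'$. Since $|b(1)|\ge1$ and $p[t']-p[t]\ge\gamma$, we get
$$|u[t']-u[t]|=|(bp)[t']-(bp)[t]|\ge\gamma/2 .$$
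Therefore
$$\|u\|\ge\gamma/4>0. \tag{2}$$

Now let $i<q$. By (2),
$$\operatorname{osc}_U(u)=\operatorname{osc}_U(bp)\le\|b\|\operatorname{osc}_U(p)<\frac{\gamma}{4H}\le\frac{\|u\|}{H}.$$
By Lemma 3, $U$ has an $F$-relation of length $3D_i$. Let $\rho$ and $a$ be given by Lemma 4, and set
$$W'=U,\qquad F'=F\setminus\{a\},\qquad b'=\rho^{(a)}b,\qquad u'=\rho^{(a)}u-u^{(a)}\rho .$$
Row $a$ of $u'$ vanishes, so $u'$ is an $F'$-matrix of length at most $D_{i+1}$. The polynomial $b'$ is integral, with $\deg b'\le D_{i+1}-\ell$, $\|b'\|\le H^{i+1}$ and $b'(1)\ne0$. Finally,
$$b'p-u'=\rho^{(a)}(bp-u)+u^{(a)}\rho$$
is constant on $U$. This completes stage $i+1$.

At stage $q$ we have $F=\emptyset$ and hence $u=0$, contradicting (2). □

**Theorem 3.** If $q=2$, then $\lambda_1(L)\le\exp(O(\sqrt{L\log L}))$.

(Proof) We show that a single relation forces a window to repeat. Let $\Sigma=\{0,1\}$ and $F=\{1\}$, and take $S,p,\ell,E$ as in the preceding proof. Subtracting $p_i(0)$ from each column $i$ changes all scores by the same constant. So we may assume that $p$ is an $F$-matrix.

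Let $H=\lceil\exp(C\sqrt{\ell\log\ell})\rceil$ and $K=2H$. We may assume that $\lfloor|S|/((2K+2)E)\rfloor$ exceeds a large fixed power of $L$, since otherwise we are done. Apply Lemma 2 to $S$. Since $\gamma\le2\|p\|$, we obtain $\operatorname{osc}_U(p)<\|p\|/H$. By Lemma 3, $U$ has an $F$-relation $\sigma$ of length $3\ell$. It remains to prove $|U|\le\exp(O(\sqrt{L\log L}))$.

View $U$ as a $0/1$ sequence $x$, and let $n=3\ell+1$. The polynomials $z^j(z-1)\sigma^{(1)}$ for $0\le j\le n$ are independent, have degree less than $2n$, and annihilate $x$ for $t\le|U|-2n+1$. By Siegel's lemma, some nonzero $c\in\mathbb Z[z]$ with $\deg c<2n$ and $\|c\|\le4n^2$ annihilates $x$ in the same range.

Let $\nu$ run through the first $2n$ primes greater than $4n^2$. These have size $n^{O(1)}$. Since $c(z^\nu)\equiv c(z)^\nu\pmod\nu$, the integer $(c(z^\nu)x)_t$ is divisible by $\nu$ for $t\le|U|-2n\nu$. Its absolute value is at most $\|c\|<\nu$, so it is zero.

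Let $g\in\mathbb Q[z]$ be the greatest common divisor of $c(z)$ and these $2n$ polynomials $c(z^\nu)$. It is a combination of them with polynomial coefficients of degree $n^{O(1)}$. Hence $(gx)_t=0$ for $t\le|U|-n^{O(1)}$.

If $\alpha\ne0$ is a root of $g$, the $2n$ numbers $\alpha^\nu$ are roots of $c$. Two of them coincide, so $\alpha$ is a root of unity. Let $P$ be the least common multiple of the orders of these roots. The companion matrices of the distinct cyclotomic factors of $g$, together with an identity block, give an element of order $P$ in $GL(2n,\mathbb Z)$. The largest finite order in $GL(d,\mathbb Z)$ is $\exp((1+o(1))\sqrt{d\log d})$ [11]. Thus $P\le\exp(O(\sqrt{n\log n}))$.

The polynomial $g$ divides $z^{2n}(z^P-1)^{2n}$. Suppose that $|U|\ge4nP+n^{C'}$ for a sufficiently large constant $C'$. Then for each $1\le i\le\ell$, the function
$$j\mapsto x_{2n+i+jP}\qquad(0\le j\le4n)$$
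is a polynomial of degree less than $2n$. It takes only the values $0$ and $1$ at these $4n+1$ points, so it is constant. The windows of length $\ell$ at positions $2n+1$ and $2n+1+P$ are therefore equal. This contradicts the strict increase of $p$. □

These bounds can be restated in terms of the derivation problem of [1], and in terms of letter frequencies.

**Corollary 1.** For a string $S$ with $|S|\ge L$, the following are equivalent.

(a) No PSSM of length $L$ separates the positive examples $\{a^L\mid a\in\Sigma\}$ from the negative example $S$.

(b) The windows of $S$ of length $L$ can be given nonnegative weights of sum $1$ so that the weighted letter frequencies are the same in all $L$ columns.

For fixed $\Sigma$, both hold for every $S$ longer than $\exp(O(\sqrt L\log L))$, and both fail for some $S$ of length $\exp(\Omega(\sqrt L))$.

(Proof) By Proposition 1, (a) says that the linear forms $p\mapsto p[t+1]-p[t]$ cannot all be positive. By Gordan's theorem, this holds exactly when some convex combination of them is zero. The coefficient of $p_i(a)$ in such a combination is the weighted frequency of $a$ in column $i+1$ minus that in column $i$. The bounds are Theorems 1 and 2. □

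## 3 Avoiding a Mixture of PSSMs

For mixtures we consider Problem 1 together with the following decision problem.

**Problem 2** (Unavoidability of a mixture)
Given a mixture with rational entries and threshold, decide whether it is unavoidable.

For $N=1$, Proposition 1 solves this by computing the row sums. For $N=2$ we simulate patterns with wildcards. A *pattern* over an alphabet $\Gamma$ is a string over $\Gamma\cup\{*\}$ that begins with a letter, where $*$ matches any letter. A string *avoids* a set $\Pi$ of patterns if none of its substrings matches a member of $\Pi$. By compactness, arbitrarily long strings avoid $\Pi$ if and only if an infinite string does, whether one-sided or two-sided. The same holds for the negative strings of a mixture.

**Lemma 5.** Given $\Gamma$ and a nonempty set $\Pi$ of patterns of length at most $\ell$, one can construct in polynomial time a mixture of two PSSMs over $\{0,1\}$, with polynomially bounded integer entries, such that:

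(i) if the mixture has an infinite negative string, then some infinite string avoids $\Pi$;

(ii) if a string of length $n$ avoids $\Pi$, then the mixture has a negative string of length at least $n$.

If $|\Gamma|$ and $|\Pi|$ are bounded, the PSSMs have length $O(\ell)$.

(Proof) First we pass to binary strings without $00$. Let $\Gamma=\{1,\dots,\kappa\}$, and encode the letter $a$ by the codeword
$$1010\,1^{a+1}\,0\,1^{\kappa-a+1}$$
of length $w=\kappa+7$. A concatenation of codewords contains no $00$, and contains $1010$ only at the beginnings of codewords. Call a string *legal* if it is a substring of such a concatenation. Let $\Pi'$ consist of

- the illegal strings of length at most $w+4$ that begin with $1$ and become legal when the last letter is deleted,
- the members of $\Pi$, with each letter replaced by its codeword and each $*$ by $w$ wildcards.

There are polynomially many patterns of the first kind, since a legal string of length at most $w+3$ meets at most three codewords. Every member of $\Pi'$ begins with $1$.

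The encoding of a string that avoids $\Pi$ avoids $\Pi'$. Conversely, take an infinite string without $00$ that avoids $\Pi'$. Each of its substrings of length $w+4$ that begins with $1$ is legal. So $1010$ occurs, and each occurrence begins a codeword followed by another $1010$. A suffix of the string therefore encodes an infinite string that avoids $\Pi$.

Next we construct the PSSMs. List $\Pi'$ as $\tau_0,\dots,\tau_{P-1}$, and let $L$ be $P$ times the largest pattern length. Number the letters of each pattern from $0$, and write a window as $x_0\cdots x_{L-1}$. Let $s$ be the total number of non-wildcard letters in $\Pi'$, and let $\Theta=3s$.

For $j\ge1$, let $c_{k,j}$ be $1$ if $\tau_k[j]=1$, $-1$ if $\tau_k[j]=0$, and $0$ otherwise. Let $c_{k,0}=\Theta-|\{j\ge1\mid\tau_k[j]=1\}|$. Define
$$f(x)=\sum_{k,j}c_{k,j}\,x_{k+jP},\qquad g(x)=\Theta+2Px_0-(2P+1)(x_P+x_{2P})-\sum_{0<j<2P,\ j\ne P}x_j .$$
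Both are PSSMs, since the constant in $g$ can be placed in one column. They have three properties.

1. If two of $x_0,\dots,x_{P-1}$ equal $1$, then $f(x)\ge2(\Theta-s)-s=\Theta$.
2. We have $g(x)\ge\Theta$ exactly when either $x_0=\dots=x_{2P}=0$, or $x_0=1$ and $x_P=x_{2P}=0$.
3. Suppose that all ones of $x$ lie at positions congruent to $k$ modulo $P$, where $0\le k<P$. Then $f(x)\ge\Theta$ exactly when $\tau_k$ matches a prefix of $x_kx_{k+P}\cdots$. Indeed, $f(x)\le s$ if $x_k=0$, and otherwise $f(x)$ is $\Theta$ minus the number of mismatches.

The *dilation* of a binary string replaces each letter $\beta$ by $\beta0^{P-1}$. By properties 2 and 3, the dilation of a string that has no $00$ and avoids $\Pi'$ is negative. This proves (ii).

Consider an infinite negative string. By property 2 it contains a $1$, and each $1$ is followed by another at distance $P$ or $2P$. By property 1, any two ones are at distance at least $P$. Hence consecutive ones are at distance exactly $P$ or $2P$. A suffix is thus the dilation of an infinite string without $00$, and that string avoids $\Pi'$ by property 3. This proves (i). □

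The construction extends to any larger $\Sigma$ by giving the extra letters the scores of $0$.

**Theorem 4.** For every fixed alphabet of at least two letters and every $N\ge2$, $\lambda_N(L)=\exp(\Theta(L))$.

(Proof) The upper bound is (1). For the lower bound we simulate a binary counter. Since a PSSM may be repeated, it suffices to take $N=2$.

Let $n\ge3$ be odd. Let $\Gamma=\{0,1\}^3$, and write the $t$-th letter as $(b_t,c_t,\varepsilon_t)$, standing for a bit, a carry and a parity. Whenever position $t+n$ exists, we require:

- $\varepsilon_{t+n}=\varepsilon_t$ and $b_{t+n}\equiv b_t+c_t\pmod 2$;
- if $\varepsilon_{t+1}\ne\varepsilon_t$, then $c_{t+1}=b_tc_t$;
- if $\varepsilon_{t+1}=\varepsilon_t$, then $c_{t+1}=1$ and $b_tc_t=0$.

These rules involve only positions $t$, $t+1$ and $t+n$. Their violations therefore form a set $\Pi$ of at most $8^3$ patterns of length $n+1$.

Suppose that an infinite string avoids $\Pi$. The sequence $\varepsilon$ has odd period $n$, so the set of $t$ with $\varepsilon_{t+1}=\varepsilon_t$ is nonempty and has period $n$. Let $t_1<t_2$ be consecutive members of this set. Read $b_{t_1+1},\dots,b_{t_2}$ as a number, least significant bit first. Each shift by $n$ adds one to this number without overflow, which cannot continue forever.

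On the other hand, write $0,1,\dots,2^n-2$ in consecutive blocks of $n$ bits. Give each block the carries for adding one and the parities $0101\cdots0$. The resulting string avoids $\Pi$ and has length at least $2^n$.

Lemma 5 gives an unavoidable mixture of length $O(n)$ with a negative string of length at least $2^n$. The theorem follows since $\lambda_2$ is nondecreasing. □

**Theorem 5.** Problem 2 is PSPACE-complete, even for $N=2$, $\Sigma=\{0,1\}$ and integer entries bounded by a polynomial in $L$.

(Proof) Consider the digraph on $\Sigma^{L-1}$ in which each negative string of length $L$ is an arc from its prefix to its suffix. The mixture is avoidable exactly when this digraph has a cycle. A cycle can be guessed one arc at a time in polynomial space, so Problem 2 is in PSPACE by Savitch's theorem.

Itsykson, Okhotin and Oparin [9] proved that it is PSPACE-complete to decide whether some two-sided infinite string avoids a given finite set of strings with wildcards. Leading wildcards can be deleted without changing the answer. Instances that are empty or contain a string with no letter are trivial. Lemma 5 reduces the remaining instances to the complement of Problem 2. In that construction $s,P\le L$, so all entries are $O(L)$ in absolute value. □

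## 4 Concluding Remarks

Over a fixed alphabet of at least two letters, the longest negative sequence has length $\exp(L^{1/2+o(1)})$ for one unavoidable PSSM and $\exp(\Theta(L))$ for an unavoidable mixture of two. We have not closed the logarithmic gap in the first exponent. In particular, we do not know whether $\log\lambda_1(L)=O(\sqrt L)$ for two letters. The constant in Theorem 2 is exponential in $q$, and we have not tried to optimize it.

Both large scores and a fixed alphabet matter for a single PSSM. If $f$ has integer entries of absolute value at most $R\ge1$, then the PSSM $p$ of Proposition 1 has the integer entries $-\sum_{j>i}f_j(a)$. An unavoidable such $f$ therefore has negative strings only of length $O(RL^2)$.

If instead $q=L=2k$, one PSSM already permits exponential length. Write $0,\dots,2^k-1$ in blocks of $k$ letters $(j,\beta)$, where $\beta$ is the bit of weight $2^j$. Let $p$ have length $2k-1$. In column $i$ with $1\le i-j\le k$, give $(j,\beta)$ the score $k2^j\beta$, decreased by $i$ when $j=0$, and let all other entries be zero. The score of a window is then $k$ times the value of its complete block, minus the column where that block starts. It increases by one at every step.

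Several of our tools come from other subjects. The quantizer in Theorem 1 is Güntürk's [8], and the iterated moving average $B$ is the usual filter for such quantizers. Lemma 3 is a finite, quantitative relative of the Szegő-type theorems by which a finitely valued sequence with a spectral gap is periodic; see Borichev, Sodin and Weiss [3]. The use of congruences modulo primes in Theorem 3 follows an idea from Dobrowolski's work on Lehmer's problem [6]. Padding with zeros so that one sliding threshold acts as several gates, as in Lemma 5, also appears in the simulation of threshold circuits by Joshi et al. [10].
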